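\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{\bf A Short Proof of the Error Bound for Flow Matching\\ with Heavy-Tailed Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Wasserstein error bound of Guan, Balasubramanian and Ma for flow matching with a Student-$t$ prior. It rests on two observations. First, one application of Jensen's inequality bounds the posterior moments of the data uniformly in the observation, with no decomposition of space. Second, along a trajectory of the flow the terms that grow with position cancel, so the acceleration is uniformly bounded and no temporal regularity estimate is needed. The textbook recursion for Euler's method then gives the theorem. The proof also lowers the required tail exponent from $2d+\nu+2$ to $d+\nu+2$, and it yields the corresponding guarantee for mirror flow matching on bounded convex domains.
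\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,liu,albergo} generates samples by solving an ordinary differential equation. Take a prior sample $Z_0$ and an independent data sample $Z_1$ in $\R^d$, and set
\[
Z_t=(1-t)Z_0+tZ_1,\qquad v(x,t)=\E[Z_1-Z_0\mid Z_t=x].
\]
When $v$ is regular, its flow carries the law of $Z_0$ to that of $Z_t$. A practical sampler replaces $v$ by a learned field $\hat v$, takes Euler steps of size $h$, and stops at a time $T<1$. Each of these three changes contributes an error.

\medskip\noindent\textbf{Heavy-Tailed Flow Matching.}
\citet{guan} bounded the total error in $W_2$ for \emph{t-Flow}, in which the prior is a Student-$t$ distribution with $\nu$ degrees of freedom. Such priors were used earlier by \citet{pandey}. The main theorem of \citet[Theorem~7]{guan} allows any bounded data density that decays at least like $\|z\|^{-(2d+\nu+2)}$. Previous analyses assumed bounded support \citep{zhouliu}, Gaussian-like data \citep{gao}, or regularity of $v$ itself \citep{bansal}. Polynomial tails arise naturally when data on a convex domain are sent to $\R^d$ by a mirror map, so the theorem also gives a guarantee for constrained generation \citep[Theorem~9]{guan}.

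\subsection{Challenges and Solutions}

\textbf{Posterior Moments.}
The first task is to bound $\E[\|Z_1\|^2\mid Z_t=x]$ uniformly in $x$. The posterior can have two modes, one in the bulk of the data and one near $x/t$. The original proof bounds the normalizing constant by truncation and then treats three regions separately \citep[Proposition~12]{guan}. We use the fact that the Student-$t$ density is a negative power of a Lipschitz function. Jensen's inequality then gives a single bound on the posterior density that is valid everywhere.

\medskip\noindent\textbf{Discretization.}
The second task is to control the change of $v$ during one step. The original proof estimates $\nabla_xv$ and $\partial_tv$ separately, recombines them by the chain rule, and averages the resulting bound, which grows with $\|x\|$ \citep[Lemmas~13--15]{guan}. We differentiate along the trajectory before taking norms. The growing terms cancel, and what remains is at most a constant times the posterior variance.

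\medskip\noindent\textbf{Contributions.}
These two steps are Lemmas~\ref{lem:moment} and~\ref{lem:acc}. From them we derive Theorem~\ref{thm:main}, which contains the main theorem of \citet{guan} and has a weaker hypothesis and explicit constants. We also recover their regularity estimates (Proposition~\ref{prop:reg}), which our proof does not need, and their primal-space guarantee (Theorem~\ref{thm:primal}). No result of that paper is assumed.

\section{Ingredients for the Proof}\label{sec:ingredients}

Let $\nu>0$ and $n=d+\nu$. The Student-$t$ density $q$ of $Z_0$ and its score $g=\nabla\log q$ are
\[
q(y)=\frac{\rho(y)^{-n}}{c},\qquad g(y)=-\frac{n\,y}{\nu+\|y\|^2},
\qquad\text{where }\ \rho(y)=\sqrt{\nu+\|y\|^2},\quad c=\int_{\R^d}\rho^{-n}.
\]
The function $\rho$ is $1$-Lipschitz, and $\|g\|\le\lambda:=n/(2\sqrt\nu)$. Throughout this section, the density $p$ of $Z_1$ satisfies
\begin{equation}\label{eq:tail}
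p(z)\le C(1+\|z\|)^{-(n+2)}.
\end{equation}
In particular, $\E\|Z_1\|^2<\infty$.

Let $t\in[0,1)$. If $Z_t=x$ and $Z_1=z$, then $Z_0$ equals $y=y(z):=(x-tz)/(1-t)$. By Bayes' rule, the density of $Z_1$ given $Z_t=x$ is
\begin{equation}\label{eq:post}
p_{t,x}(z)=\frac{q(y(z))\,p(z)}{\int q(y(w))\,p(w)\,dw}.
\end{equation}
We write $\E_{t,x}$ for integration in $z$ against $p_{t,x}$. Since $Z_1-Z_0=(Z_1-Z_t)/(1-t)$,
\begin{equation}\label{eq:v}
v(x,t)=\frac{m(x,t)-x}{1-t},\qquad\text{where }\ m(x,t)=\E_{t,x}[z].
\end{equation}
The two lemmas below are proved in Appendix~\ref{app:ingredients}.

\subsection{Ingredient 1: The Posterior Moments}

\begin{lemma}\label{lem:moment}
Let $\mu=\E\|Z_1\|$ and $A=\sup_z\|z\|^2(\|z\|+\mu)^n p(z)$, which are finite by \eqref{eq:tail}. For all $x\in\R^d$ and $t\in[0,1)$,
\[
\E_{t,x}\|z\|^2\le 2^n\Big(\E\|Z_1\|^2+cA\Big(\frac{t}{1-t}\Big)^{\nu}\Big).
\]
\end{lemma}

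Fix $T\in(0,1)$. By the lemma, there are finite positive constants $B_1,B_2$ such that
\begin{equation}\label{eq:B}
\E_{t,x}\|z\|\le B_1,\qquad \E_{t,x}\|z\|^2\le B_2\qquad\text{for all }x\in\R^d,\ t\in[0,T].
\end{equation}
The constants have the same meaning in \citet[Proposition~12]{guan}, and everything below holds for any pair satisfying \eqref{eq:B}. Lemma~\ref{lem:moment} allows $B_2=O((1-T)^{-\nu})$, where that proposition gives $O((1-T)^{-d-\nu})$. The phenomenon behind both results, that a heavy-tailed likelihood discounts a remote observation, goes back to \citet{dawid} and \citet{ohagan}.

\begin{example}[The exponent in Lemma~\ref{lem:moment} is optimal]
Take $p(z)\propto(1+\|z\|)^{-\alpha}$ with $d<\alpha<n+2$, and $t=1/2$, so that $y=2x-z$. Every $z$ has $\|z\|\ge\|x\|$ or $\|y\|\ge\|x\|$. Hence the denominator of \eqref{eq:post} is $O(\|x\|^{-\alpha}+\|x\|^{-n})$ as $\|x\|\to\infty$. The unit ball around $2x$ contributes at least a constant times $\|x\|^{2-\alpha}$ to $\int\|z\|^2q(y)p(z)\,dz$. Therefore $\E_{1/2,x}\|z\|^2\to\infty$.
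\end{example}

\subsection{Ingredient 2: The Acceleration}

\begin{lemma}\label{lem:acc}
The function $m$ is $C^1$ on $\R^d\times[0,1)$, and for $t\in[0,T]$ the following hold.
\begin{enumerate}
\item[(i)] $\|\nabla_xm(x,t)\|_{\rm op}\le 2\lambda B_1/(1-t)$ for all $x$.
\item[(ii)] Every solution of $\dot Y_t=v(Y_t,t)$ satisfies
\begin{equation}\label{eq:acc}
\ddot Y_t=-\frac{\E_{t,Y_t}\big[(z-m)\,\langle g(y),z-m\rangle\big]}{(1-t)^3},
\qquad\text{and hence}\qquad
\|\ddot Y_t\|\le\frac{\lambda B_2}{(1-t)^3}.
\end{equation}
\end{enumerate}
\end{lemma}

Part (i), and the idea of writing derivatives of $m$ as covariances with the bounded score, come from \citet[Lemma~13]{guan}. The identity in part (ii) is an explicit form, for independent endpoints, of the momentum balance that expresses acceleration through conditional covariance \citep{tsimpos}. We derive it directly. Its value here is that, for a prior with bounded score, it gives a bound independent of position.

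\section{Euclidean and Mirror Flow Matching}\label{sec:flow}

We first describe the exact flow. The following fact is standard \citep{liu,albergo}. For completeness, Appendix~\ref{app:flow} gives the usual duality proof \citep[cf.][Section~8.1]{ags}.

\begin{lemma}\label{lem:marginal}
Assume \eqref{eq:tail} and $\nu>1$. The equation $\dot Y_t=v(Y_t,t)$ with $Y_0=Z_0$ has a unique solution on $[0,T]$, and $Y_T$ has the law of $Z_T$.
\end{lemma}

\noindent\textbf{The Euclidean sampler.}
Let $T=Nh$ with $N$ a positive integer, and let $t_k=kh$. Given a measurable field $\hat v$, the sampler is
\[
\bar z_0=Z_0,\qquad \bar z_{k+1}=\bar z_k+h\,\hat v(\bar z_k,t_k)\quad(0\le k<N).
\]
We denote the law of $Z_1$ by $\pi_1^D$ and the law of $\bar z_N$ by $\hat\pi_T^D$.

\medskip\noindent\textbf{The mirror sampler.}
Let the data $X\sim\pi_1^P$ lie in $\K=\{x:\phi_i(x)<0\text{ for all }i\}$, where $\phi_1,\dots,\phi_\ell$ are smooth convex functions on $\R^d$. For $\kappa>0$ with $\kappa\ne1$, \citet{guan} introduced the potential
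\[
\Psi(x)=\frac12\|x\|^2-\frac1{1-\kappa}\sum_i(-\phi_i(x))^{1-\kappa},
\qquad
\nabla\Psi(x)=x+\sum_i(-\phi_i(x))^{-\kappa}\nabla\phi_i(x).
\]
Each barrier term is an increasing convex function of $\phi_i$, so $\nabla^2\Psi\succeq I$. By convex duality, the gradient $\nabla\Psi^*$ of the conjugate is $1$-Lipschitz on $\R^d$, and $\nabla\Psi^*(\nabla\Psi(x))=x$ on $\K$. The mirror sampler runs the Euclidean sampler with $Z_1=\nabla\Psi(X)$ and returns $\nabla\Psi^*(\bar z_N)$. We denote the law of this output by $\hat\pi_T^P$.

\section{Theoretical Results}\label{sec:results}

We number the assumptions as \citet{guan} do, starting with the accuracy of the learned field.

\begin{assumption}[Estimation Error]\label{a:error}
The errors $\varepsilon_k=(\E\|v(\bar z_k,t_k)-\hat v(\bar z_k,t_k)\|^2)^{1/2}$ satisfy $h\sum_{k<N}\varepsilon_k^2\le\varepsilon^2$.
\end{assumption}

\citet{guan} state their mean-square assumption without naming the law of the point at which the error is measured. Their proof (Appendix~F.2) uses it in the form $\varepsilon_k\le\varepsilon$ for every $k$, which implies Assumption~\ref{a:error}.

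Measuring the error only under the law of $Z_t$ would make the theorem false for general $\hat v$. Indeed, let $N\ge2$. A uniformly small change of $v(\cdot,0)$ places $\bar z_1$ on a fine lattice, after which all iterates take countably many values. Changing the field on a countable set at the last step then moves the output anywhere, and such a set is null for $Z_t$. \citet{zhou26} gives smooth examples of a related failure.

\subsection{Guarantees for Euclidean t-Flow}

\begin{assumption}[Finite Moments]\label{a:moment}
$Z_0$ and $Z_1$ are square integrable. For $Z_0$ this means $\nu>2$.
\end{assumption}

\begin{assumption}[Polynomial Tail Bound]\label{a:tail}
The density $p$ of $Z_1$ is bounded on the unit ball, and $p(z)\le C\|z\|^{-\alpha}$ for $\|z\|\ge1$.
\end{assumption}

When $\alpha\ge d+\nu+2$, Assumption~\ref{a:tail} implies \eqref{eq:tail}, so constants $B_1,B_2$ satisfying \eqref{eq:B} exist.

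\begin{proposition}\label{prop:reg}
Under Assumption~\ref{a:tail} with $\alpha\ge d+\nu+2$, for all $x$ and all $t\in[0,T]$,
\[
\|\nabla_xv(x,t)\|_{\rm op}\le\frac{1+2\lambda B_1}{(1-T)^2},
\qquad
\|\partial_tv(x,t)\|\le\frac{\|x\|+(2n+1)B_1+\lambda B_2}{(1-T)^2}.
\]
\end{proposition}

After the constants are enlarged, this gives Proposition~6 of \citet{guan}. We prove it in Appendix~\ref{app:reg} only to show that it is not lost. The main theorem does not use it.

\begin{theorem}[Error of t-Flow]\label{thm:main}
Let Assumptions~\ref{a:error}--\ref{a:tail} hold with $\alpha\ge d+\nu+2$, and set
\[
L_1=\frac{(d+\nu)B_1}{(1-T)^2},\qquad
D_3=\frac{(d+\nu)^2B_2^2}{(1-T)^6},\qquad
M=\sqrt{2\big(\E\|Z_1\|^2+\E\|Z_0\|^2\big)}.
\]
Then
\begin{align}
W_2(\pi_1^D,\hat\pi_T^D)
&\le e^{L_1}\big(h\sqrt{D_3}+\varepsilon\big)+(1-T)M \label{eq:main}\\
&\le \frac{e^{6L_1}}{L_1}\sqrt{h^2D_3+\varepsilon^2}+(1-T)M. \label{eq:source}
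\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Theorem~7 of \citet{guan} is the bound \eqref{eq:source}, with the same $L_1$, under the stronger condition $\alpha\ge2d+\nu+2$. There $D_3$ is an unspecified polynomial in $(1-T)^{-1}$, $d$, $\nu$, $B_1$, $B_2$ and the two second moments. Given Lemma~\ref{lem:acc}, our proof is the classical stability and consistency argument for Euler's method \citep{hairer}. It needs no continuous interpolation of the iterates and no moment estimate along the flow.

Two recent works study nearby questions. \citet{zzcl} analyze the Euler sampler for non-Gaussian priors with Lipschitz score. Their bounds are in total variation, which does not control $W_2$ on $\R^d$. \citet{hammani} prove denoiser regularity and Wasserstein bounds for power-law targets in a different model, score-based generation with stable noise.

\subsection{Primal Space Guarantee}

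Let $\delta(x)=\min_i(-\phi_i(x))$ and $\K_\delta=\{x\in\K:\delta(x)\ge\delta\}$.

\begin{assumption}[Primal Density]\label{a:primal}
The set $\K$ is bounded, and $\pi_1^P$ has a continuous density $p^P$ on $\K$. There are $C,\gamma,\delta_0>0$ such that $\sup_{\K\setminus\K_\delta}p^P\le C\delta^\gamma$ for all $0<\delta\le\delta_0$.
\end{assumption}

Boundedness is implicit in \citet{guan}. Their proof uses $\sup_{\K_\delta}\|\nabla\Psi\|\le C'\delta^{-\kappa}$. Since $\nabla\Psi$ does not shrink distances, this forces $\K_\delta$, and by convexity $\K$, to be bounded.

\begin{theorem}\label{thm:primal}
Let Assumptions~\ref{a:error} and~\ref{a:primal} hold, with $\nu>2$ and $\kappa\le\gamma/(d+\nu+2)$. Then $Z_1=\nabla\Psi(X)$ satisfies the hypotheses of Theorem~\ref{thm:main}, and the bounds \eqref{eq:main} and \eqref{eq:source} hold for $W_2(\pi_1^P,\hat\pi_T^P)$.
\end{theorem}

The reduction, given in Appendix~\ref{app:primal}, is the change of variables of \citet[Lemma~16]{guan}. Their Theorem~9 requires $\kappa\le\gamma/(2d+\nu+2)$, together with a second restriction on $\kappa$ that is not needed here. The condition $\nu>2$ loses nothing, since otherwise $M=\infty$.

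\section{Conclusion}

The error bound for t-Flow follows from one property of the prior: its density is a negative power of a Lipschitz function that is bounded away from zero. This bounds the posterior moments through Jensen's inequality, and it bounds the score. Together these bound the acceleration of every trajectory. As in the original theorem, the estimate is exponential in $L_1$, which diverges as $T\to1$, and we have not addressed whether this can be avoided. The exponent $d+\nu+2$ is optimal for Lemma~\ref{lem:moment}, but we do not claim that it is optimal for Theorem~\ref{thm:main}.

\appendix

\section{Proofs for Section~\ref{sec:ingredients}}\label{app:ingredients}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Since $p_{0,x}=p$, we may assume $s:=t/(1-t)>0$. The function $r(z)=\rho(y(z))$ is $s$-Lipschitz, so $\E\,r(Z_1)\le r(z)+s(\|z\|+\mu)$ for every $z$. Jensen's inequality gives $\E[r(Z_1)^{-n}]\ge(\E\,r(Z_1))^{-n}$. Therefore
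\[
p_{t,x}(z)=\frac{r(z)^{-n}\,p(z)}{\E[r(Z_1)^{-n}]}
\le\Big(1+\frac{s(\|z\|+\mu)}{r(z)}\Big)^{n}p(z)
\le 2^n\Big(1+\frac{s^n(\|z\|+\mu)^n}{r(z)^n}\Big)p(z).
\]
Thus $\|z\|^2p_{t,x}(z)\le2^n\big(\|z\|^2p(z)+As^nr(z)^{-n}\big)$. Now integrate, using $\int r(z)^{-n}dz=cs^{-d}$ and $n-d=\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Let a dot denote the derivative in a direction $(\dot x,\dot t)$, with $z$ fixed. Differentiating $x=(1-t)y+tz$ and using $y-z=(x-z)/(1-t)$ gives
\begin{equation}\label{eq:ydot}
\dot y=\frac{\dot x+(y-z)\,\dot t}{1-t}=\frac{(1-t)\,\dot x+(x-z)\,\dot t}{(1-t)^2}.
\end{equation}
Both $q$ and $\nabla q=qg$ are bounded. So, locally uniformly in $(x,t)$, the functions $q(y)p(z)$ and $zq(y)p(z)$ and their first derivatives are dominated by a multiple of the integrable function $(1+\|z\|)^2p(z)$. Hence $m$ is $C^1$, and the quotient rule gives
\begin{equation}\label{eq:mdot}
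\dot m=\E_{t,x}\big[(z-m)\,\langle g(y),\dot y\rangle\big].
\end{equation}

(i) Take $\dot t=0$ and $\|\dot x\|=1$. Then $|\langle g(y),\dot y\rangle|\le\lambda/(1-t)$, and $\E_{t,x}\|z-m\|\le2B_1$.

(ii) Along a trajectory, $\dot t=1$ and $(1-t)\dot x=m-x$ by \eqref{eq:v}. The position $x$ cancels in \eqref{eq:ydot}, leaving
\[
\dot y=\frac{m-z}{(1-t)^2}.
\]
Differentiating $(1-t)\dot Y_t=m-Y_t$ gives $(1-t)\ddot Y_t=\dot m$. Now \eqref{eq:mdot} yields the identity in \eqref{eq:acc}. The bound follows from $\|g\|\le\lambda$ and $\E_{t,x}\|z-m\|^2\le B_2$.
\end{proof}

\section{Proofs for Section~\ref{sec:flow}}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
By \eqref{eq:v} and Lemma~\ref{lem:acc}, $v$ is $C^1$ and uniformly Lipschitz in $x$ on $\R^d\times[0,T]$. So solutions exist and are unique, and the flow $\Phi_t(x)$ from time $t$ to time $T$ is $C^1$ in $(x,t)$ with bounded spatial derivative. For $f\in C_c^1(\R^d)$, the function $u(x,t)=f(\Phi_t(x))$ is constant along trajectories, so $\partial_tu=-\langle\nabla_xu,v\rangle$. Hence
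\[
f(Z_T)-f(Y_T)=u(Z_T,T)-u(Z_0,0)=\int_0^T\big\langle\nabla_xu(Z_t,t),\,Z_1-Z_0-v(Z_t,t)\big\rangle\,dt.
\]
The integrand is bounded in $L^1$ uniformly in $t$, and its conditional mean given $Z_t$ is zero. Thus $\E f(Z_T)=\E f(Y_T)$.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

The spatial bound follows from \eqref{eq:v} and Lemma~\ref{lem:acc}(i). For the temporal bound, take $\dot x=0$ and $\dot t=1$ in \eqref{eq:ydot} and \eqref{eq:mdot}. Since $|\langle g(y),y\rangle|\le n$, the Cauchy--Schwarz inequality gives
\[
(1-t)\|\partial_tm\|\le\E_{t,x}\big[\|z-m\|\,(n+\lambda\|z\|)\big]\le2nB_1+\lambda B_2.
\]
Insert this and $\|m\|\le B_1$ into $\partial_tv=(m-x)/(1-t)^2+\partial_tm/(1-t)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $k<N$, put $\theta_k=h/(1-t_k)\in(0,1)$. By \eqref{eq:v}, the Euler map of the exact field is
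\[
F_k(x)=x+hv(x,t_k)=(1-\theta_k)\,x+\theta_k\,m(x,t_k).
\]
Since $\nu>2$, we have $2\lambda\le n$, so $F_k$ is $(1+hL_1)$-Lipschitz by Lemma~\ref{lem:acc}(i).

Let $Y$ be the trajectory starting at $Y_0=\bar z_0=Z_0$. By Taylor's formula and Lemma~\ref{lem:acc}(ii), $Y_{t_{k+1}}=F_k(Y_{t_k})+R_k$ with $\|R_k\|\le h^2\sqrt{D_3}$. Subtracting the update of the sampler gives
\[
Y_{t_{k+1}}-\bar z_{k+1}=F_k(Y_{t_k})-F_k(\bar z_k)+R_k+h\,(v-\hat v)(\bar z_k,t_k).
\]
By the triangle inequality in $L^2$, the errors $E_k=(\E\|Y_{t_k}-\bar z_k\|^2)^{1/2}$ satisfy
\[
E_0=0,\qquad E_{k+1}\le(1+hL_1)E_k+h^2\sqrt{D_3}+h\varepsilon_k.
\]
Because $Nh<1$, we have $(1+hL_1)^N\le e^{L_1}$, and $h\sum_{k<N}\varepsilon_k\le\varepsilon$ by Cauchy--Schwarz. Therefore $E_N\le e^{L_1}(h\sqrt{D_3}+\varepsilon)$.

By Lemma~\ref{lem:marginal}, $Y_T$ has the law of $Z_T$. Since $Z_1-Z_T=(1-T)(Z_1-Z_0)$,
\[
W_2(\pi_1^D,\hat\pi_T^D)\le E_N+(\E\|Z_1-Z_T\|^2)^{1/2}\le E_N+(1-T)M,
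\]
which proves \eqref{eq:main}. Finally, \eqref{eq:source} follows from $a+b\le\sqrt2\sqrt{a^2+b^2}$ and $\sqrt2\,L_1\le e^{5L_1}$. \qed

\subsection{Proof of Theorem~\ref{thm:primal}}\label{app:primal}

There are constants $C_1,C_2$ such that, for all $x\in\K$,
\[
1+\|\nabla\Psi(x)\|\le C_1\,\delta(x)^{-\kappa},\qquad p^P(x)\le C_2\,\delta(x)^{\gamma}.
\]
The first bound holds because $x$, $\delta(x)$ and the $\nabla\phi_i(x)$ are bounded on $\K$. For the second, let $\delta\downarrow\delta(x)$ in Assumption~\ref{a:primal} when $\delta(x)<\delta_0$, and otherwise use continuity on the compact set $\K_{\delta_0}$.

Since $\nabla^2\Psi\succeq I$, the map $\nabla\Psi$ is a diffeomorphism onto its image, with Jacobian determinant at least $1$. The density $p$ of $Z_1$ vanishes off this image, and at $z=\nabla\Psi(x)$ it satisfies
\[
p(z)\le p^P(x)\le C_2\,C_1^{\gamma/\kappa}\,(1+\|z\|)^{-\gamma/\kappa}.
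\]
So Assumption~\ref{a:tail} holds with $\alpha=\gamma/\kappa\ge d+\nu+2$, and together with $\nu>2$ it gives Assumption~\ref{a:moment}. Thus Theorem~\ref{thm:main} applies. The $1$-Lipschitz map $\nabla\Psi^*$ sends $\pi_1^D$ to $\pi_1^P$ and $\hat\pi_T^D$ to $\hat\pi_T^P$, so $W_2(\pi_1^P,\hat\pi_T^P)\le W_2(\pi_1^D,\hat\pi_T^D)$. \qed

\end{document}
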